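\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\Ob}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of Coverage for Multiple Robust Conformal Inference with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Wang, Zhou, Jiang and Kong construct prediction intervals for outcomes missing at random by reweighting conformity scores with empirical likelihood. Their main theorem asserts asymptotic marginal coverage whenever one propensity model or one outcome model is correct. We show that the theorem is false as printed, and we give a short proof of a corrected version. Examples show that none of the corrections can be omitted. The proof compares the empirical likelihood weights with explicit regression weights, and the resulting inequality serves both kinds of model. It uses no limit for the Lagrange multiplier and no Donsker theory. The coverage guarantee holds for any point predictor and any score distribution.
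\end{abstract}

\section{Introduction}

A prediction interval should contain a new outcome with a prescribed probability $\tau=1-\alpha$. When some outcomes are missing, the complete cases need not resemble the population, and an interval calibrated on them can miss this target. \citet{tang2025} correct the bias with weights that balance several working models at once. They call the procedure CM--MRL. This paper concerns their main guarantee, the asymptotic marginal coverage of CM--MRL (their Theorem~3.3), and the consistency of the calibrated quantile on which it rests (the first claim of their Theorem~3.2).

\subsection{Conformal Inference}

Split conformal prediction fits a predictor on one part of the data and takes a quantile of its errors on the other \citep{vovk2005}. If outcomes are missing at random, the complete cases are subject to a covariate shift, which inverse propensity weights remove \citep{tibshirani2019}. With estimated weights, the loss of coverage is controlled by their $L^1$ error \citep{lei2021}.

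\subsection{Multiple Robust Estimation}

Building on \citet{qin2007}, \citet{hanwang2013} chose empirical likelihood (EL) weights that balance several fitted propensity and outcome models. The weighted mean is then consistent if any one model is correct. \citet{han2014} extended this to regression, and \citet{han2019} to quantiles.

\subsection{Related Works}

The closest earlier result is the consistency theorem for quantiles of \citet{han2019}. The proofs in that line of work pass through the Lagrange multiplier of the EL problem. If a propensity model is correct, the multiplier is reparametrized and shown to vanish. If an outcome model is correct, one takes probability limits of the multiplier and of all fitted parameters and applies a uniform law of large numbers; see also \citet[Theorem~4]{chan2014}. \citet{tang2025} refer for proof sketches to a supplement, which the arXiv text does not include.

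\citet{yang2024} and \citet{paul2025} obtain doubly or multiply robust coverage for other procedures, based on influence functions. \citet{wang2026} study EL-weighted conformal prediction without selection bias. They combine the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with an $\ell^1$ bound on the weights, and our propensity case ends in the same way.

We borrow three devices. Our comparison weights are the regression weights of survey sampling \citep{deville1992}. Our nondegeneracy condition is a version of the leverage condition of \citet{huber1973}. Our treatment of estimated thresholds is the sample compression argument of \citet{littlestone1986}. In addition, Example~\ref{ex:heavy} is related to the instability of EL under misspecification described by \citet{schennach2007}.

\subsection{Summary}

\begin{itemize}
\item We prove the coverage theorem from one inequality for the EL weights (Lemma~\ref{lem:key}). The other tools are the Cauchy--Schwarz, Hoeffding and DKW inequalities. The coverage bound needs no consistency of the point predictor, no smoothness of the score distribution, no moment condition, and no convergence of the incorrect models.
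\item We do not prove the printed statement, because it is false. We correct two formulas in the procedure and add a leverage condition. When only an outcome model is correct, we also require many imputations and weights that do not concentrate. Each change is justified by a counterexample that satisfies the original conditions.
\item We show that two companion claims also fail: conditional coverage, and the bound $\kappa_{\mathrm{MR}}\le1$ on the asymptotic variance factor.
\end{itemize}
Section~\ref{sec:method} defines the procedure, Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:examples} gives the counterexamples. The complete proof is in Supplement~\ref{app:proof}, and the examples are verified in Supplement~\ref{app:examples}.

\section{Methodology}\label{sec:method}

\subsection{Multiple Robust Estimation}

Let $X$ be the covariates and $Y$ the outcome. Let $R=1$ if $Y$ is observed and $R=0$ otherwise, and put $\pi_0(x)=\Pb(R=1\mid X=x)$. From a training sample $\D$ we obtain propensity models $\hat\pi^1,\dots,\hat\pi^J$ with values in $[0,1]$, outcome models $\hat f^1(\cdot\mid x),\dots,\hat f^K(\cdot\mid x)$, and a predictor $\hat\mu$. The numbers $J$ and $K$ are fixed.

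In CM--MRL, $\hat\mu$ is the least squares fit $\hat\mu_{\mathrm{MR}}(x)=\hat\beta^\top x$ on the complete training cases, weighted by EL weights that balance the fitted propensities and the imputed least squares scores. Our proof allows any $\hat\mu$ computed from $\D$.

\subsection{Double Calibration}

Index the calibration sample by $1,\dots,n$ and the test point by $n+1$. Let $\Ob=\{i\le n:R_i=1\}$ and $m=|\Ob|$. The scores $\eps_i=|Y_i-\hat\mu(X_i)|$ are defined for all $i$ and observed for $i\in\Ob$. For each $i$ and $k$, draw $T=T_n$ independent imputations $Y_i^{(s,k)}\sim\hat f^k(\cdot\mid X_i)$, and put
\[
\eps_i^{(s,k)}=|Y_i^{(s,k)}-\hat\mu(X_i)|,\qquad
G_i^k(q)=\frac1T\sum_{s=1}^T\one\{\eps_i^{(s,k)}\le q\}.
\]
Call $q$ a $\tau$-quantile of a distribution function $H$ if $H(q-)\le\tau\le H(q)$. These points are the minimizers of the check loss. The model-wise threshold $\hat q^{(k)}$ is a $\tau$-quantile of
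\begin{equation}\label{eq:H}
H^k(q)=\frac1n\sum_{i=1}^n\big[R_i\one\{\eps_i\le q\}+(1-R_i)G_i^k(q)\big].
\end{equation}
The vector to be balanced is
\[
v_i=\big(1,\ \hat\pi^1(X_i),\dots,\hat\pi^J(X_i),\ G_i^1(\hat q^{(1)}-),\dots,G_i^K(\hat q^{(K)}-)\big)^\top .
\]
The EL weights $(\hat d_i)_{i\in\Ob}$ solve
\begin{equation}\label{eq:EL}
\max_{d_i>0}\ \sum_{i\in\Ob}\log d_i
\qquad\text{subject to}\qquad
\sum_{i\in\Ob}d_iv_i=\frac1n\sum_{i=1}^nv_i .
\end{equation}
This is the primal form of the usual multiplier formula \citep{owen2001}. If the constraints have a positive solution, compactness and strict concavity give a unique maximizer. Finally, let $\hat q$ be a $\tau$-quantile of $\hat F(q)=\sum_{i\in\Ob}\hat d_i\one\{\eps_i\le q\}$, and set
\[
\hat C(x)=[\hat\mu(x)-\hat q,\ \hat\mu(x)+\hat q].
\]
If the weights do not exist, $\hat C$ may be defined arbitrarily.

\begin{remark}[Relation to the printed procedure]\label{rem:printed}
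\citet{tang2025} describe this step as enforcing their balance equations (4)--(5). Display \eqref{eq:EL} is those equations for the check loss, with moment $\psi^k(q;X_i)=\tau-G_i^k(q-)$. They leave $\psi^k$ undefined, and we have defined it as they define $g^k$ in their Section~2.1. Their formulas (11)--(12) depart from this scheme in two ways. They average the $T$ imputed scores \emph{before} applying the loss, and they center $\psi^k$ at a mixture of observed and imputed terms in place of its full-sample mean. Example~\ref{ex:printed} shows that coverage fails with those formulas.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{Marginal Coverage}

Limits are taken as $n\to\infty$, and $\D$ may change with $n$. Let $h$ be the largest leverage of the matrix with rows $v_1^\top,\dots,v_n^\top$, that is, the largest diagonal entry of the orthogonal projection onto its column space. The matrix may have any rank. We write $\mathrm{TV}$ for total variation distance.

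\begin{enumerate}
\item[(A1)] (\emph{Sampling}) The triples $(X_i,R_i,Y_i)$, $i\le n+1$, are i.i.d.\ and independent of $\D$. Also $R\perp Y\mid X$ and $c:=\inf_x\pi_0(x)>0$.
\item[(A2)] (\emph{Leverage}) $h\log(nT)\xrightarrow{p}0$.
\item[(A3)] (\emph{One correct model}) At least one of the following holds.
\begin{enumerate}
\item[(P)] For some $j$, $\E\big[\,|\hat\pi^j(X_1)-\pi_0(X_1)|\ \big|\ \D\big]\xrightarrow{p}0$.
\item[(O)] For some $k$, $\E\big[\mathrm{TV}\{\hat f^k(\cdot\mid X_1),\Pb_{Y\mid X_1}\}\ \big|\ \D\big]\xrightarrow{p}0$. Moreover, $T\to\infty$ and $n\sum_{i\in\Ob}\hat d_i^{\,2}=O_p(1)$.
\end{enumerate}
\end{enumerate}

Condition (A1) is implied by (C1) of \citet{tang2025}. The two limits in (A3) express their (C3). They follow from consistency of the fitted parameter when the correct model is continuous in that parameter, by dominated convergence and Scheff\'e's lemma. Condition (A2) is weaker than the customary nonsingularity assumption, provided $\log T=o(n)$: since $v_i$ is bounded, $h=O_p(1/n)$ whenever the smallest eigenvalue of $n^{-1}\sum v_iv_i^\top$ stays away from zero. The last part of (O) says that the effective sample size is of order $n$. It holds whenever the denominators in the multiplier formula stay away from zero.

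For the two-sided statement, put $\mu_0(x)=\E(Y\mid X=x)$ and recall their condition (C2): the distribution function $F^*$ of $|Y-\mu_0(X)|$ is continuous near its $\tau$-quantile $q^*$ and has a positive derivative at $q^*$.

\begin{theorem}[Asymptotic marginal coverage]\label{thm:main}
Under (A1)--(A3), the weights exist with probability tending to one, and the following statements hold.
\begin{enumerate}
\item[(a)] $\displaystyle\liminf_{n\to\infty}\Pb\{Y_{n+1}\in\hat C(X_{n+1})\}\ge\tau$.
\item[(b)] The coverage converges to $\tau$ if either (i) the law of $Y$ given $X$ has no atoms, or (ii) (C2) holds and $\hat\mu(X_{n+1})-\mu_0(X_{n+1})\xrightarrow{p}0$. In case (ii), $\hat q\xrightarrow{p}q^*$.
\end{enumerate}
\end{theorem}

Consistency of $\hat\mu_{\mathrm{MR}}$ is a separate result, which \citet{tang2025} quote from \citet{han2014}. We do not reprove it, and it is relevant only to (b)(ii).

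The proof rests on the next lemma, which assumes nothing about the correctness of the models. Write $\pi_i=\pi_0(X_i)$, and let $r_i=n\pi_i\hat d_i$ be the ratio of the EL weight to the inverse propensity weight $1/(n\pi_i)$.

\begin{lemma}[Reciprocal bound]\label{lem:key}
Under (A1) and (A2), the weights exist with probability tending to one, and
\begin{equation}\label{eq:key}
\frac1n\sum_{i\in\Ob}\frac1{r_i}\le\frac mn+o_p(1).
\end{equation}
\end{lemma}

Thus the average of $1/r_i$ over complete cases is asymptotically at most one. Under (P), balance makes the average of $r_i$ close to one as well, which forces $r_i\approx1$. Under (O), balance makes $\hat F$ correct at a single threshold, and \eqref{eq:key} prevents $\hat F$ from being flat where the true distribution has mass.

\begin{remark}[Capped weights]
The condition on $\sum\hat d_i^{\,2}$ can be enforced. Add the constraints $d_i\le M/n$ to \eqref{eq:EL}, with a fixed $M>1/c$. Then $n\sum\hat d_i^{\,2}\le M$. The proof applies unchanged, because the comparison weights \eqref{eq:reg} obey the cap with probability tending to one.
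\end{remark}

\section{Counterexamples}\label{sec:examples}

All examples satisfy (C1)--(C5) of \citet{tang2025}. They use $\tau=0.9$, a training sample of size $n$, a scalar covariate, and the predictor $\hat\mu_{\mathrm{MR}}(x)=\hat\beta x$. Except in Example~\ref{ex:lev}, there is one working model of each kind, with no free parameters, and
\[
\Pb(X=1)=\tfrac12,\qquad Y=0\ \text{ if }X=1,\qquad Y\mid X\sim U(-1,1)\ \text{ if }X\ne1 .
\]
Then $\mu_0=0$, $F^*(q)=(1+q)/2$ on $[0,1]$, and $q^*=0.8$.

\begin{example}[The printed formulas]\label{ex:printed}
Let $X\in\{0,1\}$, $\pi_0\equiv1/2$ and $T=n$, and let both working models be correct. With formulas (11)--(12) of \citet{tang2025}, the coverage tends to $0.8$.
\end{example}

The remaining examples use the procedure of Section~\ref{sec:method}.

\begin{example}[Too few imputations]\label{ex:T}
Let $X\in\{0,1\}$, $\pi_0(0)=1/4$, $\pi_0(1)=4/5$ and $T=1$. Use the true outcome model and a constant propensity model. All of (A1), (A2) and (O) hold except $T\to\infty$, and the coverage tends to $23/28<0.9$.
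\end{example}

\begin{example}[Concentrated weights]\label{ex:heavy}
Let $X=1$ with probability $0.5$, $X=10^{-2}$ with probability $0.02$, and otherwise $X=10^{-4}V$, where $V$ has density $2v$ on $(0,1)$. Let $\pi_0=1/2$ on the first two groups and $\pi_0=10^{-4}$ on the third. Use the true outcome model, the propensity model $(1+x)/3$, and $T=n^2$. All of (A1), (A2) and (O) hold except the bound on $\sum\hat d_i^{\,2}$, and the coverage is asymptotically at most $7/8$.
\end{example}

\begin{example}[High leverage]\label{ex:lev}
Let $X\sim U(0,1)$ and $Y\sim U(-1,1)$ be independent, and let $\pi_0\equiv1/2$. Use the true models together with the propensity model $(1+\one\{x\le a\})/2$, fitted by maximum likelihood. Then (A1) and (P) hold, but the weights fail to exist with probability at least $1/64-o(1)$.
\end{example}

\begin{example}[Conditional coverage and variance]\label{ex:cond}
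Take the distribution of Example~\ref{ex:T} and $T=1$, with the true propensity model and the outcome model $Y\equiv0$. Theorem~\ref{thm:main} applies. However, the coverage given $X_{n+1}=0$ tends to $0.8$, and $\sqrt m(\hat q-q^*)$ has limiting variance $1.925\,\tau(1-\tau)/\{F^{*\prime}(q^*)\}^2$. So Theorem~3.5 of \citet{tang2025} and the bound $\kappa_{\mathrm{MR}}\le1$ in their Theorem~3.2 fail even for the corrected procedure.
\end{example}

\appendix
\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use two standard inequalities.

\emph{Hoeffding's inequality} \citep{hoeffding1963}. If $e_1,\dots,e_n$ are independent and centered, each in an interval of length $B$, then $\Pb(|a^\top e|>Bs\|a\|)\le2e^{-2s^2}$ for fixed $a$. Put $L=\log(nT)$. By a union bound,
\begin{equation}\label{eq:hoef}
|a^\top e|\le\|a\|\,O_p(\sqrt L)\quad\text{uniformly over a fixed list of $(nT)^{O(1)}$ vectors $a$.}
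\end{equation}

\emph{The DKW inequality} \citep{massart1990}. An empirical distribution function based on $n$ i.i.d.\ points has uniform error exceeding $s$ with probability at most $2e^{-2ns^2}$. Hence, for i.i.d.\ random nondecreasing right-continuous functions $M_i:\mathbb R\to[0,B]$,
\begin{equation}\label{eq:dkw}
\E\sup_q\Big|\frac1n\sum_{i=1}^nM_i(q)-\E M_1(q)\Big|\le\frac{2B}{\sqrt n}.
\end{equation}
To see this, draw $Z_i\in[-\infty,\infty]$ with distribution function $M_i/B$, integrate the tail bound for the $Z_i$, and apply Jensen's inequality.

Rounding $\hat q^{(k)}$ up to the nearest of the $n(T+1)$ numbers $\eps_i,\eps_i^{(s,k)}$ changes no $v_i$ and leaves it a $\tau$-quantile of $H^k$. We may therefore assume that $(\hat q^{(1)},\dots,\hat q^{(K)})$ is one of $\{n(T+1)\}^K$ \emph{candidates}, each specified by the indices of $K$ true or imputed scores.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
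Condition on $\D$, the $(X_i,Y_i)$ and the imputations. The variables $e_i=R_i/\pi_i-1$ are then independent and centered, with range at most $1/c$. For each candidate, fix an orthonormal basis for the column space of the corresponding matrix $(v_i^\top)$. Let $z_i^\top$ be the rows of the basis matrix at the realized candidate, so that $\sum_iz_iz_i^\top=I$ and $\|z_i\|^2\le h$. Apply \eqref{eq:hoef} to all basis vectors and their pairwise entrywise products. At the realized candidate these have norms $1$ and at most $\sqrt h$, respectively, so
\[
b:=\sum_{i=1}^ne_iz_i=O_p(\sqrt L),\qquad
A:=\sum_{i\in\Ob}\frac{z_iz_i^\top}{\pi_i}=I+O_p(\sqrt{hL}).
\]
By (A2), $\Delta:=\max_i|z_i^\top A^{-1}b|=O_p(\sqrt{hL})=o_p(1)$. The regression weights
\begin{equation}\label{eq:reg}
\tilde d_i=\frac{1-z_i^\top A^{-1}b}{n\pi_i}
\end{equation}
satisfy $n\sum_\Ob\tilde d_iz_i=\sum_\Ob z_i/\pi_i-b=\sum_{i=1}^nz_i$. They are thus feasible for \eqref{eq:EL} when $\Delta<1$, and then $\hat d$ exists. The derivative of the objective at $\hat d$ in the direction $\tilde d-\hat d$ is at most zero, which gives
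\[
m\ \ge\ \sum_{i\in\Ob}\frac{\tilde d_i}{\hat d_i}\ \ge\ (1-\Delta)\sum_{i\in\Ob}\frac1{r_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F(q)=\Pb(\eps_{n+1}\le q\mid\D)$, so that the coverage is $\E F(\hat q)+o(1)$. Let $\tilde F(q)=\sum_\Ob\one\{\eps_i\le q\}/(n\pi_i)$. By (A1) and \eqref{eq:dkw}, applied given $\D$, we have $\sup|\tilde F-F|=o_p(1)$. We use the same letters for the associated measures.

Call a random $t$ an \emph{approximate quantile} if $F(t-)-o_p(1)\le\tau\le F(t)+o_p(1)$. We show that under either (P) or (O),
\begin{equation}\label{eq:anchor}
\hat F(t-)=F(t-)+o_p(1)\quad\text{for some approximate quantile }t.
\end{equation}

\medskip\noindent\emph{Step 1: a correct propensity model.}
For $a\ge0$ and $r>0$,
\begin{equation}\label{eq:amgm}
(1-r)_+^2\le ar+\frac1r-2+2|a-1|.
\end{equation}
For $r\le1$ this follows from $r+1/r-2\ge(1-r)^2$. For $r>1$ it follows from $ar+1/r\ge2\sqrt a\ge2-2|a-1|$.

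Take $a_i=\hat\pi^j(X_i)/\pi_i$. By (P) and Markov's inequality, $n^{-1}\sum_i|a_i-1|=o_p(1)$. By balance and the law of large numbers,
\[
\frac1n\sum_{i\in\Ob}a_ir_i=\sum_{i\in\Ob}\hat d_i\hat\pi^j(X_i)=\frac1n\sum_{i=1}^n\hat\pi^j(X_i)=\frac mn+o_p(1).
\]
Summing \eqref{eq:amgm} and using \eqref{eq:key} gives $n^{-1}\sum_\Ob(1-r_i)_+^2=o_p(1)$. Hence
\[
\sum_{i\in\Ob}\Big(\frac1{n\pi_i}-\hat d_i\Big)_+\le\frac1{cn}\sum_{i\in\Ob}(1-r_i)_+=o_p(1).
\]
Both sets of weights have total mass $1+o_p(1)$, so their $\ell^1$ distance is $o_p(1)$. Therefore $\sup|\hat F-F|=o_p(1)$, and \eqref{eq:anchor} holds with $t=\hat q$.

\medskip\noindent\emph{Step 2: a correct outcome model.}
Let $F_i(q)=\Pb(\eps_i\le q\mid X_i,\D)$ and $\delta_i=\sup|G_i^k-F_i|\le1$. By \eqref{eq:dkw}, $\E(\delta_i\mid\D)$ is at most $2/\sqrt T$ plus the expected distance in (O). So $n^{-1}\sum_i\delta_i=o_p(1)$, and by Cauchy--Schwarz and (O), $\sum_\Ob\hat d_i\delta_i=o_p(1)$.

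Replacing $G_i^k$ by $F_i$ and applying \eqref{eq:dkw} shows that $H^k$ and $n^{-1}\sum_iG_i^k$ are both uniformly within $o_p(1)$ of $F$. In particular, $t=\hat q^{(k)}$ is an approximate quantile. By balance,
\[
\sum_{i\in\Ob}\hat d_iF_i(t-)=\sum_{i\in\Ob}\hat d_iG_i^k(t-)+o_p(1)=F(t-)+o_p(1).
\]
It remains to bound $W=\sum_\Ob\hat d_i[\one\{\eps_i<t\}-F_i(t-)]$. Condition on $\D$, the $(X_i,R_i)$ and the imputations. The $\eps_i$ are then independent with laws $F_i$. Fix a candidate, and condition also on the at most $K$ true scores that it names. This fixes its threshold $t$ and its EL weights $d$, which we set to zero if they do not exist. The named terms contribute at most $\sqrt K\|d\|$ to its sum $W$, and Hoeffding's inequality applies to the others. A union bound over the candidates gives
\[
|W|\le\|\hat d\|\,O_p(\sqrt L)=O_p(\sqrt{L/n})=o_p(1),
\]
where the last step uses $h\ge1/n$ and (A2). This proves \eqref{eq:anchor}.

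\medskip\noindent\emph{Step 3: coverage.}
By Cauchy--Schwarz and \eqref{eq:key}, for every interval $I$,
\[
\tilde F(I)^2\le\hat F(I)\cdot\frac1n\sum_{i\in\Ob}\frac1{\pi_ir_i}\le\hat F(I)\,\frac{1+o_p(1)}c .
\]
So a random interval with $\hat F$-mass $o_p(1)$ also has $F$-mass $o_p(1)$.

On the event $\hat q\ge t$ we have $F(\hat q)\ge F(t)\ge\tau-o_p(1)$. On the event $\hat q<t$, the interval $(\hat q,t)$ has $\hat F$-mass at most $\hat F(t-)-\tau\le o_p(1)$, by \eqref{eq:anchor}. Its $F$-mass is then $o_p(1)$, and
\[
F(\hat q)=F(t-)+o_p(1)=\hat F(t-)+o_p(1)\ge\hat F(\hat q)-o_p(1)\ge\tau-o_p(1).
\]
Taking expectations proves (a).

For (b), note first that every approximate quantile $u$ satisfies
\begin{equation}\label{eq:noatom}
F(u-)=\tau+o_p(1),\qquad F(u)=\tau+o_p(1).
\end{equation}
In case (i) this holds because $F$ is continuous. In case (ii), $F\to F^*$ in probability, uniformly near $q^*$. Since $F^*$ crosses $\tau$ strictly at $q^*$, it follows that $u\xrightarrow{p}q^*$, and \eqref{eq:noatom} holds again.

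On the event $\hat q\le t$ we have $F(\hat q-)\le\tau+o_p(1)$. On the event $\hat q>t$, the interval $[t,\hat q)$ has $\hat F$-mass at most $\tau-\hat F(t-)=o_p(1)$, by \eqref{eq:anchor} and \eqref{eq:noatom}. Its $F$-mass is then $o_p(1)$, which gives the same bound. Thus $\hat q$ is an approximate quantile, and taking $u=\hat q$ proves (b).
\end{proof}

\section{Verification of the Examples}\label{app:examples}

Write $G_i=G_i^1(\hat q^{(1)}-)$ and $u_i=1/(n\hat d_i)$. By the Lagrange conditions, $u_i$ is an affine function of the balanced variables. When $X\in\{0,1\}$, the products $XY$ and the imputed least squares scores vanish identically. The training weights then exist with probability tending to one, and $\hat\beta=0$. All limits below are in probability.

\paragraph{Example~\ref{ex:printed}.}
The averaged imputed scores tend uniformly to $1/2$ at $X=0$ and equal $0$ at $X=1$. Pooled with the observed scores, they have limiting distribution function $(3+q)/4$ on $(1/2,1)$. So the printed threshold tends to $0.6$, the printed centering constant tends to $0$, and the constraint reads $\sum\hat d_iG_i=0.9+o_p(1)$.

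Now $G_i=1$ at $X=1$, and $G_i\to0.6$ uniformly at $X=0$ by DKW. The constraint is therefore feasible, and the group $X=0$ receives mass $1/4+o_p(1)$. Each group contains a case of at least average weight, for which $u_i=O_p(1)$. Hence the affine map $G_i\mapsto u_i$ has bounded coefficients, and the weights at $X=0$ are asymptotically equal. Thus $\hat F(q)\to(3+q)/4$, $\hat q\to0.6$, and the coverage tends to $F^*(0.6)=0.8$.

The two other natural readings of $\psi^k$ fail as well. Evaluated at the observed score, it puts mass $0.9+o_p(1)$ evenly on the scores below the printed threshold, and again $\hat q\to0.6$. Evaluated at the averaged imputed score, it equals $-0.1$ for every case, and the constraint is infeasible.

\paragraph{Example~\ref{ex:T}.}
Here $\hat q^{(1)}\to0.8$ and $G_i\in\{0,1\}$. The weights are constant on the cells $G_i=0$ and $G_i=1$, whose masses tend to $0.1$ and $0.9$. The first cell has only cases with $X=0$. Among the complete cases of the second, the share with $X=0$ tends to $(0.8/4)/(0.8/4+4/5)=1/5$. The group $X=0$ thus receives limiting mass $0.28$. True and imputed scores are independent given $X$, so $\hat F(q)\to1-0.28(1-q)$. Hence $\hat q\to9/14$ and $F^*(9/14)=23/28$.

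\paragraph{Example~\ref{ex:heavy}.}
The inequalities below hold with probability tending to one. Any training weights $w$ that define $\hat\beta$ balance $X$. So $|\sum w_iX_iY_i|\le0.01$ and $\sum w_iX_i^2\ge(\sum w_iX_i)^2\ge0.2$, which gives $|\hat\beta|\le0.05$. Only this bound on the predictor is used. It implies $F(q)=(1+q)/2$ on $[0.05,0.99]$ and $\hat q^{(1)}\to0.8$.

Call the three groups $\mathsf A,\mathsf B,\mathsf C$, and put $U_i=100X_i$. We have $G_i=1$ on $\mathsf A$. By DKW, $G_i=\hat q^{(1)}+o_p(n^{-1/2})$ uniformly on $\mathsf B\cup\mathsf C$. The points $(U_i,G_i)$ of the three groups are thus uniformly non-collinear. So (A2) holds, and the weights exist by Lemma~\ref{lem:key}. Balancing $G$ gives $\hat d(\mathsf A)\to1/2$. Balancing $U$ then gives $\sum_{\mathsf B\cup\mathsf C}\hat d_iU_i\to0.0232$. Since $0<U_i\le0.01$ on $\mathsf C$, it follows that $0.018\le\hat d(\mathsf B)\le0.024$ and $\hat d(\mathsf C)\ge0.47$.

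Each group contains a case with $u_i=O_p(1)$, so the affine map has bounded coefficients. Therefore $u_i=\gamma_0+\gamma_1U_i+o_p(n^{-1/2})$ uniformly on $\mathsf B\cup\mathsf C$. Comparing masses with numbers of complete cases shows that some $u_i$ exceeds $0.4$ on $\mathsf B$ and some $u_i$ is below $0.01$ on $\mathsf C$. Thus $\gamma_1\ge1/3$.

Let $V_{(1)}<V_{(2)}<\cdots$ be the values of $V$ among the complete cases of $\mathsf C$, and let $i^*$ be the case with value $V_{(1)}$. The gap $V_{(2)}-V_{(1)}$ has exact order $n^{-1/2}$, and $u_{i^*}>0$. So the other cases have $u_i\ge(V_i-V_{(1)})/400$, and their total weight is at most
\[
\frac{400}n\sum_{l\ge2}\frac1{V_{(l)}-V_{(1)}}\ \longrightarrow\ 400\cdot0.48\cdot10^{-4}\cdot\E(1/V)=0.0384 .
\]
To justify the limit, note that the $l$th term is at most $V_{(l)}^{-1}(1-V_{(1)}/V_{(2)})^{-1}$, where the second factor is $O_p(1)$. The terms with $V_{(l)}\le s$ therefore contribute $O_p(s)$, and the law of large numbers applies to the rest.

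Hence $\hat d_{i^*}\ge0.43$, and $\mathsf A\cup\{i^*\}$ has mass above $0.9$. This gives $\hat q\le\max(0.05,\eps_{i^*})$. The index $i^*$ depends only on the $(X_i,R_i)$, so $\eps_{i^*}\le1/2$ with probability $1/2+o(1)$. On that event $F(\hat q)\le3/4$. The coverage is thus at most $7/8+o(1)$.

\paragraph{Example~\ref{ex:lev}.}
Sort the $2n$ training and calibration cases by $X$. With probability tending to $1/64$, the first three are an incomplete calibration case, a complete training case and an incomplete training case, in that order. Every maximum likelihood estimate $\hat a$ then lies between the second and the third. The fitted model equals $1/2$ on all complete calibration cases and has a larger full-sample mean, so \eqref{eq:EL} is infeasible.

\paragraph{Example~\ref{ex:cond}.}
Here $G_i$ is constant, so the weights post-stratify on $X$. Let $\hat\omega$ be the fraction of calibration cases with $X=0$. Then $\hat q$ is the sample quantile, at level $1-0.1/\hat\omega$, of about $n/8$ independent $U(0,1)$ scores. So $\hat q\to0.8$, which is also the limiting coverage at $X=0$. By the delta method and the central limit theorem for uniform order statistics, $\sqrt n(\hat q-0.8)$ is asymptotically normal with variance $0.4^2/4+8\cdot0.8\cdot0.2=1.32$. Since $m/n\to0.525$, the limiting variance of $\sqrt m(\hat q-0.8)$ is $0.693$. This is $1.925$ times $\tau(1-\tau)/(1/2)^2=0.36$.

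\end{document}
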